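# A Direct Correctness Proof for Time-Indexed Heap Encodings of Deterministic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esen, Rümmer and Weber remove the heap from a program by tracking one arbitrary cell and passing the results of reads through an uninterpreted predicate. Their main theorem says that this encoding preserves and reflects safety, for programs whose execution is determined by their input. We derive the theorem from one lemma about single statements and two inductions over runs, with no fixed points and no intermediate encoding. The same method gives a full proof for their second encoding, for which they provide a sketch. As in their proof, the havoc statements inserted by the encodings choose values freely. We also correct the order of assignments in the allocation rules, which matters when the target variable occurs in the allocated expression.

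## 1 Introduction

Automatic verifiers often find invariants over integers more easily than invariants over unbounded heaps. Invariant-based encodings exploit this by replacing heap accesses with assertions and assumptions about an unknown relation. Such encodings usually lose information, so a safe program may have an unsafe encoding [3, 5].

Esen, Rümmer and Weber [2] showed that the loss can be avoided by indexing the relation with the program input and the time of the access. Their main result [2, Theorem 4.4] is that a program $p$, whose execution is determined by its input, is safe if and only if its encoding $\mathit{Enc}_R(p)$ is safe.

Their proof rests on five lemmas. Two construct a least interpretation by Tarski's theorem and reduce safety to safety under that interpretation. A third shows, by induction over the fixed-point approximations, that the interpretation is a partial function. The fourth justifies an auxiliary encoding that bounds the number of heap operations. The fifth compares final states by induction on that bound.

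We replace these steps with two observations. For soundness, any interpretation that makes the encoding safe will do, provided we advance the executions for all tracked addresses together. For completeness, an interpretation can be read off from the original program: it is the log of its reads. This log is a partial function simply because the original program is deterministic.

### 1.1 Contributions

We work under the assumptions of [2] on inputs and havoc, stated in Section 3.2, and with the corrected allocation rules. We give:

1. A short, self-contained proof that $\mathit{Enc}_R$ is sound and complete. Programs may diverge, block, access invalid addresses, and use uninterpreted predicates of their own.
2. A full proof of the same result for the second encoding, $\mathit{Enc}_{RW}$.
3. Examples showing that the theorem for $\mathit{Enc}_R$ fails without either assumption, or without the correction.

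### 1.2 Organization of the Paper

Section 2 illustrates the argument, and Section 3 fixes the language. Section 4 proves the main theorem, and Section 5 treats $\mathit{Enc}_{RW}$. Section 6 examines the assumptions, and Section 7 discusses earlier work.

## 2 Motivating Example

Let $o_1 \neq o_2$ be objects, and consider this program:

```
q := alloc(o1); r := alloc(o2);
x := read(q); y := read(r); z := read(q);
assert(x = z)
```

An execution of the encoded program tracks the contents of a single address. When it reads that address, it knows the result and asserts it in a predicate $R$. When it reads another address, it guesses a result and assumes $R$ of the guess. On input $g$, the executions behave as follows.

| Tracked address | First read | Second read | Third read |
|---|---|---|---|
| 1 | assert $R(g,1,o_1)$ | assume $R(g,2,y)$ | assert $R(g,3,o_1)$ |
| 2 | assume $R(g,1,x)$ | assert $R(g,2,o_2)$ | assume $R(g,3,z)$ |
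| any other | assume $R(g,1,x)$ | assume $R(g,2,y)$ | assume $R(g,3,z)$ |

Each of the first two rows depends on the other, but the circularity disappears when the table is read column by column. Suppose that no assertion fails and that every row can reach a given column. The assertion in that column puts the correct result in $R$, so every row can continue with it. This is the soundness proof.

Conversely, let $R$ contain only the three asserted triples for each $g$. Then the assertions about $R$ hold, and every wrong guess blocks. This is the completeness proof.

## 3 Preliminaries

### 3.1 Syntax and Semantics

We use the language UPLang of [2]. Variables hold integers, addresses or objects. Objects belong to a non-recursive algebraic data type with a distinguished element $\mathit{defObj}$. A *stack* $s$ assigns values to the variables. Expressions depend only on the stack and have no side effects. Addresses are represented by integers, with $\mathtt{null}=0$.

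A *heap* $h$ is a finite sequence of objects. An address $a$ is *valid* if $0<a\le |h|$. We write $h(a)$ for the $a$-th entry if $a$ is valid, and set $h(a)=\mathit{defObj}$ otherwise.

Programs are built by sequencing, conditionals and loops from the following atomic statements.

- `x := e` and `skip` have their usual meaning.
- `x := read(q)` assigns $h(s(q))$ to $x$.
- `write(q, e)` stores the value of $e$ at $s(q)$ if that address is valid, and otherwise does nothing.
- `q := alloc(e)` appends the value of $e$ to the heap, and then assigns the new length to $q$.
- `assume(φ)` *blocks* and `assert(φ)` *fails* if $\varphi$ is false. Otherwise they do nothing.

Here $\varphi$ is an expression or an atom $P(e_1,\dots,e_k)$ with an uninterpreted predicate $P$. An *interpretation* assigns a relation to each such predicate.

We identify a program with its control-flow graph. Edges carry atomic statements, and a test of $e$ becomes two edges, `assume(e)` and `assume(¬e)`. A *state* consists of a location, a stack and a heap. A *run* is a finite sequence of steps that neither fail nor block, starting at the entry with any stack and the empty heap. It need not end at the exit. The states on runs are *reachable*.

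**Definition 3.1 (Safety).** A program is *safe under* an interpretation if no edge fails at a reachable state. It is *safe* if it is safe under some interpretation. Two programs are *equi-safe* if both or neither are safe.

This is the notion of safety in [2]. The big-step clauses given there for sequencing, conditionals and loops just follow the edges of the graph. They return an error exactly when a finite path reaches a failing assertion.

### 3.2 Inputs and Non-Determinism

We take two assumptions from [2, Sections 2.3 and 3.3].

**(A1)** The variable $\mathit{in}$ holds the program input and is never assigned. Its value determines the execution, that is, the statements executed and the values they use.

A program that consumes its input works on a copy. We call the value of $\mathit{in}$ the *input* of a state or run. The proofs use determinism only through the following consequence:

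> **(D)** Under a fixed interpretation, two runs with the same input perform the same heap operations, with the same addresses and objects, for as long as both last.

By (A1), the initial values of the other variables are immaterial. It therefore makes no difference that [2] starts with natural-number addresses and retypes them as integers during the encoding.

**(A2)** A statement `havoc(x)` inserted by an encoding may assign any value to $x$.

This covers native non-determinism. It also covers the macro of [2], which decodes values from an arbitrary integer seed, when the encoding has a seed of its own. The two give the same notion of safety, since a failing execution makes finitely many choices and every finite sequence of choices comes from some seed.

## 4 The Encoding $R$

### 4.1 Rewriting $p$ into $\mathit{Enc}_R(p)$

The encoding adds a fresh predicate $R$ and four fresh variables. One of these, `last_addr`, is never assigned, so it keeps its arbitrary initial value. The encoding prepends an initialisation and rewrites the heap statements as follows. All other statements stay as they are.

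```
initialisation   cnt_alloc := 0; cnt := 0; last := defObj

q := alloc(e)    cnt_alloc := cnt_alloc + 1;
                 if last_addr = cnt_alloc { last := e };
                 q := cnt_alloc

write(q, e)      if last_addr = q ∧ 0 < q ≤ cnt_alloc { last := e }

x := read(q)     cnt := cnt + 1;
                 if last_addr = q
                 then { assert(R(in, cnt, last)); x := last }
                 else { havoc(x); assume(R(in, cnt, x)) }
```

These are the rules of [2, Table 3], except that the allocation rule there assigns $q$ before evaluating $e$. The two orders have the same effect if $q$ does not occur in $e$. If it does occur, the order above is needed (Section 6), and it agrees with the C version in [2, Listing 2].

We treat each replacement as a single edge, so $p$ and $\mathit{Enc}_R(p)$ have the same graph. Such an edge *fails* if some choice of havoc values violates an assertion, and it *leads to* every state in which it can finish. Runs of the encoded program start just after the initialisation.

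### 4.2 Correctness of $\mathit{Enc}_R$

We let each state of $p$ also carry the number $n$ of reads performed so far. This does not affect its behaviour.

**Definition 4.1 (View).** Let $c=(\ell,s,h,n)$ be a state of $p$, and let $a\in\mathbb Z$. The *view* $c^a$ is the state of $\mathit{Enc}_R(p)$ at location $\ell$ whose stack extends $s$ by

$$\mathtt{last\_addr}=a,\qquad \mathtt{last}=h(a),\qquad \mathtt{cnt\_alloc}=|h|,\qquad \mathtt{cnt}=n.$$

The initial states of $\mathit{Enc}_R(p)$ are exactly the views of the initial states of $p$. Below, $J$ interprets the predicates of $p$ in both programs, and $\rho$ interprets $R$.

**Lemma 4.2 (One step).** *Let $c=(\ell,s,h,n)$ have input $g$, and let $a\in\mathbb Z$. Let $S$ be an edge leaving $\ell$, and let $S'$ be its encoding.*

1. *Suppose $S$ is not a read. Then $S'$ fails or blocks at $c^a$ exactly when $S$ does the same at $c$. If $S$ leads from $c$ to $d$, then $S'$ leads from $c^a$ to $d^a$ and to no other state.*
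2. *Suppose $S$ is* `x := read(q)`*. Put $b=s(q)$ and $v=h(b)$. Let $c_w$ be the state that would follow $c$ if the read returned $w$, so that the actual successor is $c_v$.*
   - *If $a=b$, then $S'$ fails at $c^a$ when $(g,n+1,v)\notin\rho$, and otherwise leads exactly to $c_v^a$.*
   - *If $a\ne b$, then $S'$ does not fail at $c^a$, and leads exactly to the states $c_w^a$ with $(g,n+1,w)\in\rho$.*

*Proof.* A statement that does not access the heap is unchanged and mentions none of the fresh variables. A write preserves $|h|$, and it stores to $a$ exactly when $a=s(q)$ and $0<s(q)\le|h|$. An allocation increases $|h|$ by one, and it stores to $a$ exactly when $a$ is the new length. These are the conditions under which the rules assign $e$ to `last`, which gives (1). Part (2) is the rule for reads, evaluated with $\mathtt{last}=h(a)$ and $\mathtt{cnt}=n$. ∎

**Theorem 4.3 ($\mathit{Enc}_R$ is correct).** *Assume (A1) and (A2). For every $J$, the program $p$ is safe under $J$ if and only if $\mathit{Enc}_R(p)$ is safe under $(J,\rho)$ for some $\rho$. In particular, $p$ and $\mathit{Enc}_R(p)$ are equi-safe.*

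*Proof.* We use the notation of Lemma 4.2.

*Soundness.* Suppose $\mathit{Enc}_R(p)$ is safe under $(J,\rho)$. We show by induction over the runs of $p$ that

$$\text{every view of a reachable state of } p \text{ is reachable.}$$

This holds initially, and by Lemma 4.2(1) it is preserved by steps other than reads. Consider a read from address $b$ at a state $c$ whose views are all reachable. The encoded read cannot fail at the reachable view $c^b$, so $(g,n+1,v)\in\rho$. By Lemma 4.2(2), it therefore leads from $c^a$ to $c_v^a$ for every $a$. This completes the induction.

An assertion of $p$ failing at a reachable state $c$ would now also fail at the reachable state $c^0$. Hence $p$ is safe under $J$.

*Completeness.* Suppose $p$ is safe under $J$. Let $\rho$ be its *log*:

$$\rho=\{(g,k,w)\mid \text{some run of } p \text{ with input } g \text{ returns } w \text{ at its } k\text{-th read}\}.$$

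Consider the set $V$ of views of reachable states of $p$. It contains the initial states of $\mathit{Enc}_R(p)$. We claim that no edge fails at a state $c^a\in V$ or leads out of $V$.

For edges other than reads, this follows from Lemma 4.2(1) and the safety of $p$. For a read, $(g,n+1,v)\in\rho$ by the definition of $\rho$. By (D), no $w\ne v$ has $(g,n+1,w)\in\rho$. By Lemma 4.2(2), the encoded read does not fail and leads only to $c_v^a\in V$.

By induction, every run of $\mathit{Enc}_R(p)$ stays in $V$, where nothing fails. Hence $\mathit{Enc}_R(p)$ is safe under $(J,\rho)$. ∎

## 5 The Encoding $RW$

The second encoding of [2] tracks the time at which a cell was last stored to. A further predicate $W$ associates these times with objects.

### 5.1 Rewriting $p$ into $\mathit{Enc}_{RW}(p)$

The predicates $R$ and $W$ and the auxiliary variables are fresh. As before, we assign $q$ at the end of the allocation rule.

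```
initialisation   cnt_alloc := 0; cnt := 0; cnt_last := 0; t := 0;
                 assert(W(in, 0, defObj))

q := alloc(e)    cnt_alloc := cnt_alloc + 1; cnt := cnt + 1;
                 assert(W(in, cnt, e));
                 if last_addr = cnt_alloc { cnt_last := cnt };
                 q := cnt_alloc

write(q, e)      cnt := cnt + 1;
                 if 0 < q ≤ cnt_alloc {
                   assert(W(in, cnt, e));
                   if last_addr = q { cnt_last := cnt } }

x := read(q)     cnt := cnt + 1;
                 if last_addr = q
                 then { assert(R(in, cnt, cnt_last)); t := cnt_last }
                 else { havoc(t); assume(R(in, cnt, t)) };
                 havoc(x); assume(W(in, t, x))
```

Safety now also requires the initial assertion to hold. We omit `t` from states, since each read assigns it before using it.

### 5.2 Correctness of $\mathit{Enc}_{RW}$

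A *store* is an allocation or a write to a valid address. We now write states of $p$ as $c=(\ell,s,h,n,\tau)$. Here $n$ counts all heap operations so far. The value $\tau(a)$ is the position, among these operations, of the latest store to $a$, or $0$ if there has been none. The view $c^a$ is as in Definition 4.1, with $\mathtt{cnt\_last}=\tau(a)$ in place of $\mathtt{last}=h(a)$. The state $c_w$ is defined as before.

A run with input $g$ *records* the following atoms:

- $W(g,0,\mathit{defObj})$ at its start;
- $W(g,n+1,v)$ when a step from $c$ stores $v$;
- $R(g,n+1,\tau(b))$ when a step from $c$ reads address $b$.

A cell contains the object last stored there, or $\mathit{defObj}$ if there is none. Therefore

$$\text{a run ending in } c \text{ has recorded } W(g,\tau(b),h(b)) \text{ for every } b. \tag{$*$}$$

**Lemma 5.1 (One step).** *Let $S$ be an edge leaving the location of $c$, let $S'$ be its encoding, and let $a\in\mathbb Z$.*

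1. *If $S$ is not a read, then $S'$ behaves at $c^a$ as in Lemma 4.2(1), except that a store fails if the atom it records is false.*
2. *If $S$ reads address $b$, then $S'$ fails at $c^a$ exactly when $a=b$ and the recorded atom is false. It leads exactly to those $c_w^a$ for which $R(g,n+1,u)$ and $W(g,u,w)$ hold for some $u$, with $u=\tau(b)$ required if $a=b$.*

*Proof.* Every encoded heap statement increments `cnt`, and only allocations increment `cnt_alloc`. The assertion about $W$ is reached exactly for stores. The assignment `cnt_last := cnt` follows it exactly for stores to $a$, which are the steps that set $\tau(a)$ to $n+1$. This gives (1). Part (2) is the rule for reads, with $u$ the value of `t`. ∎

**Theorem 5.2 ($\mathit{Enc}_{RW}$ is correct).** *Assume (A1) and (A2). For every $J$, the program $p$ is safe under $J$ if and only if $\mathit{Enc}_{RW}(p)$ is safe under some extension of $J$ to $R$ and $W$. In particular, the two programs are equi-safe.*

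*Proof. Soundness.* Fix an extension under which the encoding is safe. We show by induction that, for every run of $p$, all recorded atoms are true and all views of the last state are reachable. For runs of length zero this holds because the initial assertion cannot fail.

Consider a further step from $c$. If it records an atom, that atom is asserted at a reachable view: at $c^0$ for a store, and at $c^b$ for a read from $b$. So the atom is true. By Lemma 5.1, every view can then follow the step. For a read, choose $u=\tau(b)$ and $w=h(b)$, and use $(*)$. As before, an assertion of $p$ failing at $c$ would also fail at $c^0$.

*Completeness.* Suppose $p$ is safe under $J$. Make an atom over $R$ or $W$ true exactly when some run of $p$ records it. By (D), the first two arguments of each predicate determine the third.

The initial assertion holds, and the encoding starts in the set $V$ of views of reachable states. By Lemma 5.1, no edge fails in $V$, because $p$ is safe and all recorded atoms are true. Edges other than reads stay in $V$ by Lemma 5.1(1). At a read from $b$, the atom $R(g,n+1,u)$ forces $u=\tau(b)$. Then $W(g,u,w)$ forces $w=h(b)$, by $(*)$. Thus reads also stay in $V$, and the encoding is safe. ∎

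## 6 The Role of the Assumptions

The following examples concern $\mathit{Enc}_R$.

*The input must determine the execution.* Let `y` be an uninitialised object variable with at least two possible values. This program is safe:

```
q := alloc(y); x := read(q); assert(x = y)
```

In its encoding, the executions tracking address 1 force $(g,1,o)\in\rho$ for every object $o$. An execution tracking address 0 can then guess $x\ne y$ and fail. Only completeness is affected, since neither soundness proof uses (D).

*The inserted havoc must be independent of the input.* Suppose instead that its seed is part of $\mathit{in}$, so the first guess is a function $f(g)$ of the input. Take the program of Section 2 with its final assertion replaced by `assert(0)`. This program is unsafe. Let

$$\rho=\{(g,1,o_1)\mid g\in\mathbb Z\}\cup\{(g,2,o_2)\mid f(g)=o_1\}.$$

An execution tracking address 1 blocks at the second read, where it would need both $f(g)=o_2$ and $f(g)=o_1$. Any other execution passes the first read only if $f(g)=o_1$. It then cannot fail at the second read, and it blocks by the third. So this version of the encoding is safe, and soundness is lost.

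*Allocation must evaluate its argument first.* Let `box` be a constructor with one address field. This program is safe:

```
q := null; q := alloc(box(q)); x := read(q); assert(x = box(null))
```

With the order printed in [2, Table 3], the execution tracking address 1 sets `last` to `box(1)`. Whatever the interpretation, it fails either the assertion about $R$ or the final assertion.

## 7 Related Work

*Time-indexed heap invariants.* The encodings and the statements of their correctness are due to Esen, Rümmer and Weber [2], whose proof is the only earlier one known to us. They build on the space invariants of Kahsai et al. [3] and on history and prophecy variables [1]. The equations defining our views appear in their preservation lemma, as a relation between final states. They also explain informally that the least interpretation of $R$ holds the values read by the original program [2, Section 2.3.4]. We take that description as the definition of the witness, so no property of a least interpretation has to be proved.

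*Single-cell abstractions.* Representing an array by a few symbolic cells is an established technique. Monniaux and Alberti [4] give a program translation of this kind, and show that it is exact for loop-free programs when enough cells are used. Monniaux and Gonnord [5] use non-linear Horn clauses in which a read consults a second abstract state, one that tracks the cell being read. Our soundness invariant, that all views are reachable, is their concretisation condition, and our use of $c^b$ parallels their soundness argument for reads. Their abstraction is not complete in general.

*Timestamps for concurrency.* Nagatomi et al. [6] combine prophecies and timestamps in a sound and complete reduction from message-passing programs to Horn clauses. They represent channels by lists and treat a different language and encoding.

## 8 Conclusion

For programs determined by their input, the correctness of time-indexed heap encodings follows from a step-by-step comparison of states with their views. Soundness holds because, at each read, one view asserts the fact that all the others need. Completeness holds because the log of the original program allows only one result for each read.

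## References

[1] M. Abadi and L. Lamport. The existence of refinement mappings. *Theoretical Computer Science* 82(2):253–284, 1991.

[2] Z. Esen, P. Rümmer and T. Weber. Sound and complete invariant-based heap encodings. arXiv:2504.15844, 2025. Numbering refers to the revised version.

[3] T. Kahsai, R. Kersten, P. Rümmer and M. Schäf. Quantified heap invariants for object-oriented programs. In *LPAR-21*, EPiC Series in Computing 46, pages 368–384, 2017.

[4] D. Monniaux and F. Alberti. A simple abstraction of arrays and maps by program translation. In *SAS 2015*. arXiv:1506.04161.

[5] D. Monniaux and L. Gonnord. Cell morphing: from array programs to array-free Horn clauses. In *SAS 2016*, LNCS 9837, pages 361–382. See also the earlier version, arXiv:1509.09092, Definition 6 and Lemma 2.

[6] T. Nagatomi, M. Katsura, N. Kobayashi, Y. Matsushita and K. Sakayori. Prophecy-based automated verification of message-passing programs. arXiv:2606.28066, 2026.
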